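\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bh}{\mathbf h}
\newcommand{\bv}{\mathbf v}
\newcommand{\ov}{\overline}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\interior}{int}

\title{A Formula for the Adversarial Bayes Classifier,\\ and Its Convexity and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
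\maketitle

\begin{abstract}
We give a formula that identifies the adversarial Bayes classifiers of any absolutely continuous distribution, for every dimension, norm, and perturbation radius. The role of the log-odds is played by the exponential growth rate of Sinkhorn's iteration. The formula shows that the adversarial log-odds is concave whenever the ordinary log-odds stays concave under constant shifts of one class. The adversarial Bayes classifier is then convex and unique unless the empty set is optimal. This covers two gaussians with ordered covariances, and one gaussian against an arbitrary mixture of wider ones. For such data with unequal class probabilities, uniqueness fails for at most one radius. Finally, we prove that for arbitrary finite gaussian mixtures on the line with unequal class probabilities, uniqueness fails for only finitely many radii.
\end{abstract}

\section{Introduction}
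A classifier that is accurate on clean data can often be defeated by a perturbation too small for a person to notice \cite{Szegedy}. The standard remedy is to minimize the \emph{adversarial classification risk}, which counts a point as an error if some perturbation of size at most $\e$ causes it to be misclassified. A minimizer of this risk over all Borel sets is an \emph{adversarial Bayes classifier}.

Without an adversary, the optimal classifier has a formula: one thresholds the log-odds $\log(p_1/p_0)$ of the two class densities. Its uniqueness and its shape can be read off from this function. With an adversary, the labels of nearby points interact, and the risk cannot be minimized point by point. Frank \cite{Frank} defined \emph{uniqueness up to degeneracy} for this problem and found a procedure that lists the minimizers in one dimension. This notion has practical consequences: for absolutely continuous data, adversarial training with the usual convex losses is consistent exactly when uniqueness up to degeneracy holds \cite{FrankCons}. These two papers pose the following problems. Can the adversarial Bayes classifiers be calculated in dimensions higher than one? Which conditions on the data guarantee uniqueness, and how does uniqueness depend on the parameters of a gaussian mixture? Why, in examples with unequal class probabilities, does uniqueness fail for only a few values of $\e$?

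This paper answers the first question for all absolutely continuous distributions. We define the \emph{adversarial log-odds} as the limit of an iteration that uses only division and averaging over balls. This function determines the minimal risk, the minimizers, and whether the minimizer is unique. The iteration also preserves shape. If the ordinary log-odds is concave, monotone, or Lipschitz after each \emph{constant} shift of one class by at most $2\e$, then the adversarial log-odds has the same property. As a result, we obtain conditions for convexity and uniqueness that hold for every norm and do not involve the dimension. For gaussian data they place no restriction on $\e$ either.

Under the concavity condition, the third question has a sharp answer: unequal class probabilities allow at most one radius at which uniqueness fails. General gaussian mixtures do not satisfy this condition. On the line we treat them by a different method, based on functional transcendence, and show that unequal class probabilities allow only finitely many such radii. Section~\ref{sec:related} describes the earlier ideas on which our arguments draw.

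\section{Background}
\subsection{Adversarial Bayes classifiers}
The classes $-1$ and $+1$ are described by finite measures $\PP_0$ and $\PP_1$ on $\R^d$. Throughout, these have densities $p_0,p_1\colon\R^d\to[0,\infty)$ and total masses $m_0,m_1$. We normalize $m_0+m_1=1$ only where stated. We write $|E|$ for the Lebesgue measure of a set $E$, and `a.e.' refers to this measure unless another is named.

Fix a norm $\|\cdot\|$ and a radius $\e>0$. Let $\ov{B_\e(\bx)}$ denote the closed ball, and set
\[
A^\e=A\oplus\ov{B_\e(\mathbf 0)},\qquad A^{-\e}=\{\bx:\ov{B_\e(\bx)}\subset A\},\qquad K=\ov{B_{2\e}(\mathbf 0)}.
\]
A classifier is the Borel set $A$ of points that it labels $+1$. The sets $A^{\pm\e}$ are Lebesgue measurable \cite{FNW}, and the adversarial classification risk is
\begin{equation}\label{eq:risk}
R^\e(A)=m_1-\PP_1(A^{-\e})+\PP_0(A^\e).
\end{equation}
Its infimum is denoted $R^\e_*$. By considering the midpoint of $\bx$ and $\by$, one sees that
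\begin{equation}\label{eq:edge}
\bx\in A^{-\e}\text{ and }\bx-\by\in K\quad\Longrightarrow\quad \by\in A^\e .
\end{equation}

\subsection{Uniqueness up to degeneracy}
Following \cite{Frank}, two adversarial Bayes classifiers are \emph{equivalent up to degeneracy} when every Borel set between their intersection and their union is optimal too. The adversarial Bayes classifier is \emph{unique up to degeneracy} when all minimizers are equivalent. We use two results from \cite[Section~3]{Frank}.

\begin{theorem}[\cite{Frank}]\label{thm:frank}
The adversarial Bayes classifier is unique up to degeneracy iff $\PP_0(A^\e)$ takes the same value for all adversarial Bayes classifiers $A$.
\end{theorem}

\begin{theorem}[\cite{Frank}]\label{thm:frank1d}
Let $d=1$ and let $p_0,p_1$ be continuous and positive. Every adversarial Bayes classifier agrees, except at the points $a_i,b_i$, with an adversarial Bayes classifier $\bigcup_i(a_i,b_i)$ satisfying $b_i-a_i>2\e$ and $a_{i+1}-b_i>2\e$. The finite endpoints satisfy
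\begin{equation}\label{eq:first}
p_1(a_i+\e)=p_0(a_i-\e),\qquad p_1(b_i-\e)=p_0(b_i+\e).
\end{equation}
\end{theorem}

\subsection{Concave and log-concave functions}\label{sec:facts}
We need three classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Marginals of log-concave functions are log-concave, and hence so are their convolutions \cite{Prekopa}.
\item\label{F2} An integral of log-convex functions is log-convex, by H\"older's inequality.
\item\label{F3} If finite concave functions on an open convex set converge to finite limits on a dense subset, then they converge everywhere to a continuous concave function \cite[Theorem~10.8]{Rockafellar}. In particular, a finite limit in measure of concave functions has a concave version.
\end{enumerate}
Recall also that the boundary of a convex set has Lebesgue measure zero.

\section{Main results}
\subsection*{Definitions}
Let $M\phi(\bx)=|K|^{-1}\int_K\phi(\bx+\bh)\,d\bh$ be the average over the ball of radius $2\e$. Consider the iteration
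\begin{equation}\label{eq:iteration}
u_0=1,\qquad v_n=\frac{p_0}{Mu_n},\qquad u_{n+1}=\frac{p_1}{Mv_n}.
\end{equation}
A quotient is zero wherever its numerator is zero, and $c/0=\infty$, $c/\infty=0$ for $c>0$. This is Sinkhorn's algorithm for coupling $\PP_0$ and $\PP_1$ within distance $2\e$. Usually no such coupling exists and the iterates diverge. Our interest lies in the rates of divergence,
\begin{equation}\label{eq:rates}
f_n=\frac1n\log u_n,\qquad g_n=\frac1n\log Mu_n .
\end{equation}
If $M$ is replaced by the identity, which corresponds to $\e=0$, then $f_n=\log(p_1/p_0)$ for all $n$.

When the densities are positive, the simplest attacks translate one class against the other by a constant vector. The resulting \emph{shifted log-odds} are
\[
\ell_\bh(\bx)=\log p_1(\bx)-\log p_0(\bx+\bh),\qquad \bh\in K.
\]

\begin{definition}
A distribution is \emph{robustly concave at radius $\e$} if $p_0,p_1$ are positive on $\R^d$ and $\ell_\bh$ is concave whenever $\|\bh\|\le2\e$.
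\end{definition}

\begin{definition}
A radius $\e>0$ is \emph{exceptional} if the adversarial Bayes classifier for that radius is not unique up to degeneracy.
\end{definition}

\subsection*{Theorem statements}
The first theorem assumes nothing beyond the existence of densities.

\begin{theorem}\label{thm:formula}
The functions $f_n$ converge in $\PP_1$-measure to a limit $f$, and the functions $g_n$ converge in $\PP_0$-measure to a limit $g$, both with values in $[-\infty,\infty]$. Put $f=-\infty$ on $\{p_1=0\}$ and define $\hat f(\bz)=\esssup_{\ov{B_\e(\bz)}}f$. Then:
\begin{enumerate}[label=\roman*)]
\item $R^\e_*=\int\min(1,e^{-f})\,d\PP_1$, and both $\{\hat f>0\}$ and $\{\hat f\ge0\}$ are adversarial Bayes classifiers.
\item A Borel set $A$ is an adversarial Bayes classifier iff
\begin{gather}
\one_{f>0}\le\one_{A^{-\e}}\le\one_{f\ge0}\quad\PP_1\text{-a.e.},\qquad
\one_{g>0}\le\one_{A^{\e}}\le\one_{g\ge0}\quad\PP_0\text{-a.e.},\label{eq:sandwich}\\
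\text{and}\qquad\PP_1(A^{-\e}\cap\{f=0\})=\PP_0(A^\e\cap\{g=0\}).\label{eq:balance}
\end{gather}
\item The adversarial Bayes classifier is unique up to degeneracy iff $\PP_1(f=0)=0$.
\end{enumerate}
\end{theorem}

We call $f$ the \emph{adversarial log-odds}. Multiplying $p_0$ by $e^t$ multiplies $u_n$ by $e^{-nt}$ and so replaces $f$ by $f-t$. Thus a single function solves the problem for all class probabilities. The next theorem transfers properties of the explicit functions $\ell_\bh$ to $f$.

\begin{theorem}\label{thm:inherit}
Let $p_0,p_1$ be positive. Then $f$ is finite a.e., and:
\begin{enumerate}[label=\alph*)]
\item If every $\ell_\bh$ is concave, then every $f_n$ is concave and $f$ has a concave version.
\item If $\ell_\bh(\bx+\bv)-\ell_\bh(\bx)\ge c$ for all $\bx\in\R^d$ and $\bh\in K$, then the same inequality holds everywhere for $f_n$ and a.e.\ for $f$. In particular, a common Lipschitz constant of the $\ell_\bh$ is a Lipschitz constant for every $f_n$ and for a version of $f$.
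\item Suppose that the norm is $\ell_\infty$ and $p_i(\bx)=\prod_kp_i^{(k)}(x_k)$. Then $f(\bx)=\sum_kf^{(k)}(x_k)$ a.e., where $f^{(k)}$ is the adversarial log-odds of the one dimensional pair $p_0^{(k)},p_1^{(k)}$.
\end{enumerate}
\end{theorem}

For robustly concave distributions we always use the concave version of $f$. Our central structural result describes the adversarial Bayes classifiers of these distributions.

\begin{theorem}\label{thm:convex}
Assume that the distribution is robustly concave at radius $\e$.
\begin{enumerate}[label=\roman*)]
\item If $\emptyset$ is not an adversarial Bayes classifier, then $C=\{f>0\}$ is a nonempty open convex set, and the adversarial Bayes classifiers are exactly the Borel sets $A$ with
\[C^\e\subset A\subset\ov{C^\e}.\]
In particular, the adversarial Bayes classifier is unique up to degeneracy.
\item If $m_0\ne m_1$, then at most one radius in $(0,\e]$ is exceptional.
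\item Suppose that $\emptyset$ is an adversarial Bayes classifier, and that for some $\kappa>0$ all the functions $\ell_\bh+\frac\kappa2\|\cdot\|_2^2$ are concave. Then either $\emptyset$ is the only adversarial Bayes classifier, or the others are exactly the Borel sets between $D^\e$ and $\ov{D^\e}$ for a single nonempty open convex set $D$.
\end{enumerate}
\end{theorem}

Both $C^\e$ and its complement are unions of $\e$-balls. Hence the two-sided regularity of Theorem~\ref{thm:frank1d}, which can fail when $d\ge2$ \cite{BGM}, holds in every dimension for this class.

The last theorem drops concavity. By a \emph{finite gaussian mixture} we mean a finite sum of gaussian densities with positive weights and arbitrary means and variances.

\begin{theorem}\label{thm:mixtures}
Let $p_0,p_1$ be finite gaussian mixtures on $\R$. If $m_0\ne m_1$, then only finitely many radii are exceptional.

More generally, suppose there is no $c$ with $p_1(x)=p_0(c-x)$ for all $x$. Then, apart from the radii at which $\emptyset$ and $\R$ are both adversarial Bayes classifiers, only finitely many radii are exceptional.
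\end{theorem}

Two quantitative statements complement these theorems. The first shows that the number of steps of \eqref{eq:iteration} needed for a given accuracy is nearly linear in $d$. The second is a form of uniqueness with a constant that depends on neither the dimension nor the norm.

\begin{proposition}\label{prop:rate}
Let $m_0+m_1=1$, let $p_0,p_1$ be positive, and let every $\ell_\bh$ be $L$-Lipschitz for $\|\cdot\|$. For $n\ge2$ set $\delta=(4L\e+d\log n)/n$. Then $R^\e(\{f_n>t\}^\e)\le R^\e_*+3\sqrt\delta$ for some $t\in[0,\sqrt\delta]$.
\end{proposition}

\begin{proposition}\label{prop:stable}
In the setting of Theorem~\ref{thm:convex}~i), let $m_0+m_1=1$ and let $p_1$ be log-concave. Set $\Delta=R^\e(\emptyset)-R^\e_*$. Then every Borel set $A$ satisfies
\[
R^\e(A)-R^\e_*\ge\frac{\Delta}{18}\,\PP_1(A^{-\e}\triangle C)^2 .
\]
\end{proposition}

\subsection*{Paper outline}
Section~\ref{sec:examples} applies these results to gaussian data and shows what goes wrong without their hypotheses. Section~\ref{sec:formula} proves Theorem~\ref{thm:formula}, Section~\ref{sec:shape} proves Theorems~\ref{thm:inherit} and~\ref{thm:convex}, and Section~\ref{sec:line} proves Theorem~\ref{thm:mixtures}. Section~\ref{sec:related} discusses related works. The two propositions and the details of Example~\ref{ex:two} are proved in the appendix.

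\section{Examples}\label{sec:examples}
Below, $N(\mu,\Sigma)$ is the gaussian density with mean $\mu$ and covariance $\Sigma$. The dimension and the norm are arbitrary unless specified.

\subsection{Distributions with few exceptional radii}

\begin{example}[Two gaussians]\label{ex:two}
Let $p_i=m_iN(\mu_i,\Sigma_i)$ with $\Sigma_1\preceq\Sigma_0$. Every $\ell_\bh$ has Hessian $\Sigma_0^{-1}-\Sigma_1^{-1}\preceq0$, so Theorem~\ref{thm:convex} applies at every radius. The exceptional radii are as follows (see Appendix~\ref{app:two}).
\begin{itemize}
\item If $\Sigma_1\neq\Sigma_0$ and $m_1\ge m_0$, there are none.
\item If $m_1<m_0$, there is at most one. When moreover $\Sigma_1\prec\Sigma_0$, there is one iff $p_1>p_0$ somewhere, and at that radius there are exactly two equivalence classes.
\item If $\Sigma_1=\Sigma_0$, then $\e$ is exceptional iff $m_0=m_1$ and $2\e\ge\|\mu_1-\mu_0\|$.
\end{itemize}
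Any two variances are ordered, so when $d=1$ this list covers all parameter values, up to exchanging the labels.
\end{example}

\begin{example}[One gaussian against a mixture]
Let $p_1=m_1N(\mu,\Sigma)$, and let $p_0$ be any mixture, finite or not, of gaussians with covariances $\succeq\Sigma$. For instance, $p_0$ may be an arbitrary measure convolved with $N(0,\Sigma)$. Then $e^{-\ell_\bh}$ is log-convex by \ref{F2}, and Theorem~\ref{thm:convex} applies at every radius. This includes every one-versus-rest problem in a gaussian mixture with a common covariance.
\end{example}

\begin{example}[Strongly concave log-odds]
Let $p_0,p_1$ be positive and $C^2$. Suppose that $\nabla^2\log(p_1/p_0)\preceq-\kappa I$ and that $\nabla^2\log p_0$ is $\Lambda$-Lipschitz from $\|\cdot\|$ to the spectral norm. Then $\nabla^2\ell_\bh\preceq(2\e\Lambda-\kappa)I$. Theorem~\ref{thm:convex} therefore applies for all $\e\le\kappa/(2\Lambda)$. Neither density has to be log-concave.
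\end{example}

\begin{example}[Mixtures with separated centers]\label{ex:separated}
Let $p_i=\nu_i*N(0,\Sigma)$, where the measures $\nu_i$ have compact supports whose convex hulls are at distance $r>2\e$. Choose $\theta$ of dual norm one with $\theta\cdot(\mu_1-\mu_0)\ge r$ for all $\mu_i$ in the respective hulls. We have $\nabla\log p_i(\bx)=\Sigma^{-1}(\bar\mu_i(\bx)-\bx)$ with $\bar\mu_i(\bx)$ in the $i$th hull. Thus the derivative of $\ell_\bh$ along $\bv=\Sigma\theta$ is
\[\theta\cdot(\bar\mu_1(\bx)-\bar\mu_0(\bx+\bh)+\bh)\ge r-2\e>0 .\]
By Theorem~\ref{thm:inherit}~b), $f(\bx+s\bv)>f(\bx)$ a.e.\ for each $s>0$. A set of positive measure overlaps its small translates in positive measure, so every level set of $f$ is null. The adversarial Bayes classifier is therefore unique up to degeneracy for all class probabilities.
\end{example}

\subsection{Anomalous examples}

\begin{example}[The covariances must be ordered]
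Take the $\ell_\infty$ norm on $\R^2$, and let $q_1=N(0,1)$ and $q_0=N(0,2)$. Set $p_1(\bx)=\frac12q_1(x_1)q_0(x_2)$ and $p_0(\bx)=\frac12q_0(x_1)q_1(x_2)$. Let $f,g$ be the limits in Theorem~\ref{thm:formula} for the pair $q_0,q_1$. The variational characterization in Lemma~\ref{lem:limit} shows that exchanging the classes turns $f$ into $-g$. By Theorem~\ref{thm:inherit}~c), the adversarial log-odds of $p_0,p_1$ is $f(x_1)-g(x_2)$.

The function $f$ is even and concave, so its maximum is $c=f(0)$. Equations \eqref{eq:order} and \eqref{eq:law} below show that $g=c$ a.e.\ on $[-2\e,2\e]$, and then that $|\{f=c\}|>0$. Hence $f(x_1)-g(x_2)$ vanishes on a set of positive measure, and \emph{every} radius is exceptional. Yet the first paragraph of Appendix~\ref{app:two} shows that a slab has smaller risk than both constant classifiers.
\end{example}

\begin{example}[The shifts and the mirror symmetry matter]\label{ex:mirror}
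On $\R$, let
\[p_1=\tfrac14N(s,s)+\tfrac14N(1/s,1/s),\qquad p_0(x)=p_1(-x).\]
The unshifted log-odds $\ell_0(x)=2x$ is linear. Let $\e\in[1,2]$. If $A$ is optimal then so is $\tilde A=-A^C$. If $\e$ is not exceptional, \eqref{eq:sandwich} gives $A^{\pm\e}=\tilde A^{\pm\e}$ a.e. Since exactly one of $A,\tilde A$ contains $0$, almost every point of $[-\e,\e]$ then lies in $A^\e$ but not in $A^{-\e}$. This forces $R^\e_*\ge(\PP_0+\PP_1)([-1,1])$, and this bound tends to $1/2$ as $s\to0$. On the other hand, $R^\e((3,\infty))\to1/4$ uniformly in $\e\in[1,2]$.

Thus for small $s$ every $\e\in[1,2]$ is exceptional, although no constant classifier is optimal. Concavity of $\ell_0$ alone does not suffice in Theorem~\ref{thm:convex}, and mirror images must be excluded in Theorem~\ref{thm:mixtures}.
\end{example}

\section{The adversarial log-odds}\label{sec:formula}
Let
\[
X=\{p_1>0,\ Mp_0>0\},\quad Y=\{p_0>0,\ Mp_1>0\},\quad \Gamma=\{(\bx,\by)\in X\times Y:\bx-\by\in K\}.
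\]
By Fubini's theorem, $\Gamma$ contains almost every pair with $p_1(\bx)p_0(\by)>0$ and $\bx-\by\in K$. In particular, the sections of $\Gamma$ over a.e.\ $\bx\in X$ and a.e.\ $\by\in Y$ have positive measure.

For $n\geq1$ we have $f_n=+\infty$ on $\{p_1>0\}\setminus X$ and $g_n=-\infty$ on $\{p_0>0\}\setminus Y$. We give $f$ and $g$ these values there. It remains to study $X$ and $Y$, and in Sections~\ref{sec:transport} and~\ref{sec:conv} all integrals against $\PP_1$ and $\PP_0$ are taken over $X$ and $Y$ respectively.

\subsection{Two transport inequalities}\label{sec:transport}
Each step of \eqref{eq:iteration} defines a randomized attack that moves one class by at most $2\e$. Averaging these attacks gives the following lemma.

\begin{lemma}\label{lem:transport}
The functions $f_n$ and $g_n$ are finite a.e.\ on $X$ and $Y$ respectively. For measurable $\phi,\psi\ge0$,
\begin{align}
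\phi(\bx)\le\psi(\by)\text{ a.e.\ on }\Gamma\quad&\Longrightarrow\quad\int\phi\, e^{-f_n}\,d\PP_1\le\int\psi\,d\PP_0,\label{eq:I}\\
\psi(\by)\le\phi(\bx)\text{ a.e.\ on }\Gamma\quad&\Longrightarrow\quad\int\psi\, e^{g_n}\,d\PP_0\le\int\phi\,d\PP_1.\label{eq:II}
\end{align}
Furthermore, $\limsup_n\big(f_n(\bx)-g_n(\by)\big)\le0$ a.e.\ on $\Gamma$.
\end{lemma}

\begin{proof}
Let $\pi_j$ and $\pi_j'$ be the measures on $\Gamma$ with densities $u_j(\bx)v_j(\by)/|K|$ and $u_{j+1}(\bx)v_j(\by)/|K|$. Suppose that $u_j$ and $Mu_j$ are positive and finite a.e.\ on $X$ and $Y$ respectively, as is the case for $j=0$.

The $\by$-marginal of $\pi_j$ has density at most $v_jMu_j=p_0$, so $\pi_j$ is finite. Its $\bx$-marginal has density $u_jMv_j$. Hence $Mv_j$ and $u_{j+1}$ are positive and finite a.e.\ on $X$, and this density equals $p_1u_j/u_{j+1}$.

Next, the $\bx$-marginal of $\pi_j'$ has density $p_1$ on $X$, so $\pi_j'$ is finite. Its $\by$-marginal has density $p_0Mu_{j+1}/Mu_j$. Hence $Mu_{j+1}$ is positive and finite a.e.\ on $Y$, which completes the induction.

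The arithmetic--geometric mean inequality gives
\[
e^{-f_n}\le\frac1n\sum_{j=0}^{n-1}\frac{u_j}{u_{j+1}},\qquad e^{g_n}\le\frac1n\sum_{j=0}^{n-1}\frac{Mu_{j+1}}{Mu_j}.
\]
Integrating $\phi(\bx)\le\psi(\by)$ against $\frac1n\sum_j\pi_j$ now proves \eqref{eq:I}. Integrating $\psi(\by)\le\phi(\bx)$ against $\frac1n\sum_j\pi'_j$ proves \eqref{eq:II}.

Finally, for a.e.\ $\by\in Y$, Markov's inequality shows that the set of $\bx\in\by+K$ with $u_n(\bx)>n^2Mu_n(\by)$ has measure at most $|K|/n^2$. By the Borel--Cantelli lemma, a.e.\ $\bx\in\by+K$ satisfies $f_n(\bx)\le g_n(\by)+2\log n/n$ for all large $n$.
\end{proof}

\subsection{Convergence of the iteration}\label{sec:conv}
Call a pair of positive integrable functions $\alpha$ on $X$ and $\beta$ on $Y$ \emph{admissible} if $\alpha(\bx)\beta(\by)\ge1$ a.e.\ on $\Gamma$. Define
\[J(\alpha,\beta)=\int\alpha\,d\PP_1+\int\beta\,d\PP_0 .\]
This is a version of the adversarial risk for the exponential loss, as studied in \cite{FNW}.

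\begin{lemma}\label{lem:limit}
The functions $a_n=e^{-f_n/2}$ and $b_n=e^{g_n/2}$ converge in $L^1(\PP_1)$ and $L^1(\PP_0)$ to the unique admissible minimizer $(a,b)$ of $J$. Every admissible pair satisfies
\begin{equation}\label{eq:gap}
\int\frac{(a-\alpha)^2}{\alpha}\,d\PP_1+\int\frac{(b-\beta)^2}{\beta}\,d\PP_0\le2J(\alpha,\beta)-2J(a,b).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\alpha,\beta)$ be admissible. Then \eqref{eq:I} gives $\int a_n^2/\alpha\,d\PP_1\le\int\beta\,d\PP_0$, and \eqref{eq:II} gives $\int b_n^2/\beta\,d\PP_0\le\int\alpha\,d\PP_1$. Expanding the squares,
\begin{equation}\label{eq:gapn}
\int\frac{(a_n-\alpha)^2}{\alpha}\,d\PP_1+\int\frac{(b_n-\beta)^2}{\beta}\,d\PP_0\le2J(\alpha,\beta)-2J(a_n,b_n).
\end{equation}
The choice $\alpha=\beta=1$ shows that $(a_n,b_n)$ is bounded in $L^2(\PP_1)\times L^2(\PP_0)$. Let $(a,b)$ be the weak limit of any weakly convergent subsequence. By Mazur's lemma, there are convex combinations of later and later terms that converge a.e.\ to $(a,b)$.

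For a.e.\ $(\bx,\by)\in\Gamma$ and every $c<1$, Lemma~\ref{lem:transport} shows that $(a_n(\bx),b_n(\by))$ eventually lies in the closed convex set $\{(s,t)\in[0,\infty)^2:st\ge c\}$. Therefore $a(\bx)b(\by)\ge1$ a.e.\ on $\Gamma$. The sections of $\Gamma$ have positive measure and $a,b$ are finite a.e., so $a,b$ are positive a.e. Thus $(a,b)$ is admissible.

Take $(\alpha,\beta)=(a,b)$ in \eqref{eq:gapn}. The right side tends to zero along the subsequence, so the subsequence converges in $L^1$ by the Cauchy--Schwarz inequality. Fatou's lemma then turns \eqref{eq:gapn} into \eqref{eq:gap}. Consequently $(a,b)$ is the unique minimizer of $J$. It does not depend on the subsequence, and so the whole sequence converges.
\end{proof}

Define $f=-2\log a$ on $X$ and $g=2\log b$ on $Y$. By Fatou's lemma, \eqref{eq:I} and \eqref{eq:II} hold with $f,g$ in place of $f_n,g_n$. Admissibility states that
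\begin{equation}\label{eq:order}
f(\bx)\le g(\by)\quad\text{a.e.\ on }\Gamma.
\end{equation}

\begin{lemma}\label{lem:law}
We have $\int a\,d\PP_1=\int b\,d\PP_0$, and for every Borel set $T\subset\R$,
\begin{equation}\label{eq:law}
\int_{\{f\in T\}}e^{-f}\,d\PP_1=\PP_0(g\in T).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:order} and \eqref{eq:I}, $\int_{\{f>t\}}e^{-f}d\PP_1\le\PP_0(g>t)$ for every $t$. Integrating against $\frac12e^{t/2}dt$ gives $\int a\,d\PP_1\le\int b\,d\PP_0$. However, \eqref{eq:II} with $\psi=1/b$ and $\phi=a$ gives the reverse inequality. Thus equality holds for a.e.\ $t$, and then for every $t$ by right continuity. Half-lines determine a finite measure on $\R$.
\end{proof}

\subsection{Identifying the classifiers---Proof of Theorem~\ref{thm:formula}}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Convergence follows from Lemma~\ref{lem:limit}. Set $V=\int\min(1,e^{-f})\,d\PP_1$. By \eqref{eq:law},
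\begin{equation}\label{eq:V}
V=\int\min(1,e^{g})\,d\PP_0=\PP_1(f\le0)+\PP_0(g>0)=\PP_1(f<0)+\PP_0(g\ge0).
\end{equation}

\textbf{Lower bounds.} Let $A$ be Borel, $F=A^{-\e}$, and $G=A^\e$. By \eqref{eq:edge}, we may apply \eqref{eq:I} to $\one_F,\one_G$ and \eqref{eq:II} to $\one_{F^C},\one_{G^C}$. This gives $\PP_0(G)\ge\int_Fe^{-f}d\PP_1$ and $\PP_1(F^C)\ge\int_{G^C}e^gd\PP_0$. Substituting each bound into \eqref{eq:risk},
\begin{equation}\label{eq:excess}
R^\e(A)-V\ge\int_{F\triangle\{f>0\}}|1-e^{-f}|\,d\PP_1,\qquad
R^\e(A)-V\ge\int_{G\triangle\{g>0\}}|1-e^{g}|\,d\PP_0 .
\end{equation}

\textbf{Item i).} The set $\{\hat f>t\}$ consists of the $\bz$ with $|\ov{B_\e(\bz)}\cap\{f>t\}|>0$. It is open, so $\hat f$ is Borel. By convexity, a closed $\e$-ball containing $\bx$ fills a fraction at least $2^{-d}$ of every small ball centered at $\bx$. Hence if $\bx$ is a density point of $\{f>t\}$, then $\hat f>t$ on all of $\ov{B_\e(\bx)}$. Applying this to all rational $t$ gives the first of the inequalities
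\begin{equation}\label{eq:hat}
\inf_{\ov{B_\e(\bx)}}\hat f\ge f(\bx)\quad\text{a.e.},\qquad\quad
\sup_{\ov{B_\e(\by)}}\hat f\le\esssup_{\by+K}f\le g(\by)\quad\PP_0\text{-a.e.}
\end{equation}
The second follows from \eqref{eq:order}, because $f=-\infty$ where $p_1=0$. By \eqref{eq:hat} and \eqref{eq:V}, both $\{\hat f>0\}$ and $\{\hat f\ge0\}$ have risk at most $V$. Together with \eqref{eq:excess}, this proves i).

\textbf{Item ii).} By \eqref{eq:excess}, every minimizer satisfies \eqref{eq:sandwich}. For any $A$ that satisfies \eqref{eq:sandwich}, equation \eqref{eq:V} gives
\[R^\e(A)=V-\PP_1(F\cap\{f=0\})+\PP_0(G\cap\{g=0\}).\]
Such a set is therefore optimal iff \eqref{eq:balance} holds.

\textbf{Item iii).} By ii), every minimizer has $\PP_0(A^\e)=\PP_0(g>0)+\PP_1(A^{-\e}\cap\{f=0\})$. The last term lies between $0$ and $\PP_1(f=0)$. By \eqref{eq:hat}, these two values are attained by $\{\hat f>0\}$ and $\{\hat f\ge0\}$. The claim now follows from Theorem~\ref{thm:frank}.
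\end{proof}

\section{The shape of the adversarial Bayes classifier}\label{sec:shape}
In this section $p_0$ and $p_1$ are positive. Then $X=Y=\R^d$, and so $f$ and $g$ are finite a.e.

\subsection{Inherited properties---Proof of Theorem~\ref{thm:inherit}}

\begin{proof}[Proof of Theorem~\ref{thm:inherit}]
By induction, $u_n$ and $v_n$ are positive, finite, and locally integrable, and $Mu_n$, $Mv_n$ are positive and continuous. Eliminating $v_n$ from \eqref{eq:iteration} shows that the densities enter only through the shifted log-odds:
\begin{equation}\label{eq:onestep}
\frac1{u_{n+1}(\bx)}=\frac1{|K|}\int_K\frac{e^{-\ell_\bh(\bx)}}{Mu_n(\bx+\bh)}\,d\bh .
\end{equation}

For a), suppose that $u_n$ is log-concave. Then $Mu_n$ is log-concave by \ref{F1}, since $K$ is convex. For each $\bh$, the integrand of \eqref{eq:onestep} is therefore log-convex in $\bx$, and \ref{F2} shows that $u_{n+1}$ is log-concave. Hence every $f_n$ is concave, and \ref{F3} applies to the limit.

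For b), suppose that $u_n(\cdot+\bv)\ge e^{nc}u_n$. The same inequality then holds for $Mu_n$, and \eqref{eq:onestep} gives $u_{n+1}(\cdot+\bv)\ge e^{(n+1)c}u_{n+1}$. The claim for $f$ follows along an a.e.\ convergent subsequence. For the Lipschitz statement, take $c=-L\|\bv\|$ for each $\bv$.

For c), the set $K$ is a cube, so $M$ acts on a product function one factor at a time. By induction, $u_n(\bx)=\prod_ku_n^{(k)}(x_k)$.
\end{proof}

\subsection{Convexity and uniqueness---Proof of Theorem~\ref{thm:convex}}
We begin by upgrading almost everywhere information about $A^{-\e}$ to pointwise information about $A$.

\begin{lemma}\label{lem:rigid}
Let $A$ be an adversarial Bayes classifier with $A^{-\e}=C$ a.e., where $C$ is nonempty, open, and convex. Then $C^\e\subset A\subset\ov{C^\e}$, every Borel set between $C^\e$ and $\ov{C^\e}$ is an adversarial Bayes classifier, and $R^\e_*=m_1-\PP_1(C)+\PP_0(C^{2\e})$.
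\end{lemma}

\begin{proof}
If $\bz\in C^\e$, then the open ball $B_\e(\bz)$ meets $C$ in a nonempty open set. It therefore contains a point of $A^{-\e}$, and so $\bz\in A$. Thus $C^\e\subset A$ and $C^{2\e}\subset A^\e$. If $C^\e\subset E\subset\ov{C^\e}$, then $E^{-\e}\supset C$ and $E^\e\subset\ov{C^{2\e}}$, so
\[R^\e(E)\le m_1-\PP_1(C)+\PP_0(C^{2\e})\le R^\e(A).\]
Both inequalities must be equalities, and in particular $A^\e\setminus C^{2\e}$ is null.

Suppose that $\bz\in A\setminus\ov{C^\e}$. There is a $\theta$ of dual norm one with $\theta\cdot\bz>s+\e$, where $s=\sup_{\bx\in C}\theta\cdot\bx$. Then $\ov{B_\e(\bz)}\subset A^\e$ contains a nonempty open set on which $\theta\cdot\by>s+2\e$. This set is disjoint from $C^{2\e}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:once}
Let $0\le\e'<\e$. Suppose that $\emptyset$ minimizes $R^{\e'}$, that the distribution is robustly concave at radius $\e$, and that $\e$ is exceptional. Then $m_0=m_1$.
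\end{lemma}

\begin{proof}
Risks increase with the radius while $R^\e(\emptyset)=m_1$, so $\emptyset$ also minimizes $R^\e$. By Theorem~\ref{thm:formula}, $f\le0$ and $|\{f=0\}|>0$. Thus $D=\interior\{f=0\}$ is nonempty and convex. The classifier $A=\{\hat f\ge0\}$ has $A^{-\e}=D$ a.e.\ by \eqref{eq:sandwich} and \eqref{eq:hat}, so Lemma~\ref{lem:rigid} gives $\PP_1(D)=\PP_0(D^{2\e})$.

On the other hand, $R^{\e'}(D^{\e'})\ge m_1$ implies $\PP_1(D)\le\PP_0(D^{2\e'})$. Hence $D^{2\e}\setminus D^{2\e'}$ is null. This is impossible if $D$ lies in a half-space. Therefore $D=\R^d$ and $m_1=m_0$.
\end{proof}

Concavity alone says nothing about minimizers inside the set where $f$ attains its maximum. To exclude them we perturb the data. Strong concavity survives every small smooth perturbation, whereas an intermediate minimizer would allow such a perturbation to create a step in the adversarial log-odds.

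\begin{lemma}\label{lem:plateau}
Under the assumptions of Theorem~\ref{thm:convex}~iii), let $D=\interior\{f=0\}$. For every adversarial Bayes classifier $A$, the set $A^{-\e}$ is either null or equal to $D$ a.e.
\end{lemma}

\begin{proof}
Let $F=A^{-\e}$ and $G=A^\e$. As $\emptyset$ is optimal, $f\le0$ and $g\le0$ a.e. By Theorem~\ref{thm:formula}, $F\subset D$ up to a null set, $a=1$ a.e.\ on $F$, $b=1$ a.e.\ on $G$, and $\PP_1(F)=\PP_0(G)$. Fix $\delta\in(0,1]$ and a function $\phi\in C_c^\infty(\R^d)$ with values in $[0,1]$. Let $J'$ and $J''$ be the functional $J$ with $p_1$ replaced by $e^{\delta\one_F}p_1$ and by $e^{\delta\phi}p_1$ respectively. All three functionals have the same admissible pairs.

We claim that $(a',b')=(ae^{-\delta\one_F/2},be^{\delta\one_G/2})$ minimizes $J'$. This pair is admissible by \eqref{eq:edge}. For any admissible $(\alpha,\beta)$, inequality \eqref{eq:I} gives
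\[
J'(\alpha,\beta)\ge\int\Big(\alpha e^{\delta\one_F}+\frac{a^2}\alpha\Big)d\PP_1\ge2\int ae^{\delta\one_F/2}\,d\PP_1=J'(a',b').
\]
The last equality uses $\int a\,d\PP_1=\int b\,d\PP_0$ and $\PP_1(F)=\PP_0(G)$.

Let $(a'',b'')$ minimize $J''$. Apply \eqref{eq:gap} to $J''$, and use $e^{\delta\phi}\geq1$ and $J'(a',b')\le J'(a'',b'')$:
\[
\int\frac{(a''-a')^2}{a'}\,d\PP_1\le2J''(a',b')-2J''(a'',b'')\le2\int(a'-a'')\big(e^{\delta\phi}-e^{\delta\one_F}\big)\,d\PP_1 .
\]
We have $|e^{\delta\phi}-e^{\delta\one_F}|\le3\delta|\phi-\one_F|$ and $a/2\le a'\le a$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:perturb}
\frac1{\delta^2}\int\Big(\frac{a''}{a'}-1\Big)^2a\,d\PP_1\le72\int(\phi-\one_F)^2a\,d\PP_1 .
\end{equation}

Choose $\phi_k\to\one_F$ in $L^2(a\,d\PP_1)$, and then $\delta_k\to0$ with $\delta_k\nabla^2\phi_k\preceq\kappa I$. The distribution with densities $p_0$ and $e^{\delta_k\phi_k}p_1$ is robustly concave, so its adversarial log-odds $\tilde f_k$ is concave. On $D$ we have $a''/a'=\exp(-(\tilde f_k-\delta_k\one_F)/2)$. Thus \eqref{eq:perturb} shows that $\tilde f_k/\delta_k\to\one_F$ in $\PP_1$-measure on $D$. By \ref{F3}, $\one_F$ agrees a.e.\ with a continuous function on the connected set $D$. It is therefore a.e.\ constant there.
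\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For i), $R^\e_*<m_1$ implies that the concave function $f$ is positive somewhere. Then $\{f=0\}=\partial C$ is null. By \eqref{eq:sandwich}, every minimizer satisfies $A^{-\e}=C$ a.e., and Lemma~\ref{lem:rigid} gives the result.

For ii), robust concavity passes to smaller radii. If $\e_1<\e_2\le\e$ were both exceptional, then $\emptyset$ would minimize $R^{\e_1}$ by i). Lemma~\ref{lem:once} would then give $m_0=m_1$.

For iii), let $A$ be a minimizer. If $A^{-\e}$ is null, then $R^\e(A)=m_1$ forces $\PP_0(A^\e)=0$, so $A=\emptyset$. Otherwise $A^{-\e}=D$ a.e.\ by Lemma~\ref{lem:plateau}, and Lemma~\ref{lem:rigid} applies.
\end{proof}

\section{Gaussian mixtures in one dimension}\label{sec:line}
The proof of Theorem~\ref{thm:mixtures} has three steps. Each exceptional radius produces a solution of a system with at most four unknowns. Infinitely many such radii produce a linear relation between inverse branches of $p_0$ and $p_1$. Finally, a transcendence argument shows that such a relation must come from a symmetry.

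\subsection{From exceptional radii to a linear relation}

\begin{lemma}\label{lem:system}
Let $p_0,p_1$ be continuous and positive on $\R$. Suppose that $\e$ is exceptional and that $\emptyset,\R$ are not both optimal. Then there are $x_1<x_2$ and $y_1<y_2$ in $[-\infty,\infty]$ with
\begin{equation}\label{eq:mass}
\PP_1((x_1,x_2))=\PP_0((y_1,y_2)),
\end{equation}
such that for each $j$, either $x_j=y_j$ is infinite or
\begin{equation}\label{eq:ends}
p_1(x_j)=p_0(y_j)\quad\text{and}\quad x_j-y_j=2s_j\e\ \text{ with }s_j\in\{-1,1\}.
\end{equation}
The alternative \eqref{eq:ends} holds for at least one $j$.
\end{lemma}

\begin{proof}
The classifiers $\{\hat f>0\}\subset\{\hat f\ge0\}$ are not equivalent. Their interiors $A\subsetneq A'$ are minimizers of the form given in Theorem~\ref{thm:frank1d}. Let $I=(c_1,c_2)$ be a component of $A'\setminus\ov A$. By assumption $I\ne\R$.

A finite endpoint $c_j$ is of one of two types. It may be an endpoint of a component of $A$, and then $I$ is adjoined there by an interval of length greater than $2\e$ contained in both $A$ and $A'$. Otherwise it is an endpoint of a component of $A'$, and then $I$ is adjoined there by an interval of length greater than $2\e$ disjoint from both sets. For the first type put $x_j=c_j+(-1)^j\e$ and $y_j=c_j-(-1)^j\e$. For the second type exchange these two values. If $c_j$ is infinite, put $x_j=y_j=c_j$.

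Now \eqref{eq:ends} is exactly \eqref{eq:first}. If both endpoints have the same type then $c_2-c_1>2\e$, so in all cases $x_1<x_2$ and $y_1<y_2$. The description of the adjoining intervals gives
\[
R^\e(A\cup\ov I)-R^\e(A)=\PP_0((y_1,y_2))-\PP_1((x_1,x_2))=R^\e(A')-R^\e(A'\setminus\ov I).
\]
The left side is nonnegative and the right side is nonpositive, which proves \eqref{eq:mass}.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $p_0,p_1$ be finite gaussian mixtures, and suppose that the hypothesis of Lemma~\ref{lem:system} holds for infinitely many $\e$. Then there are real analytic functions $x_1<x_2$ and $y_1<y_2$ of a variable $t$ in an open interval for which
\begin{equation}\label{eq:curve}
p_1(x_1)=p_1(x_2)=p_0(y_1)=p_0(y_2)=t,\qquad x_1-y_1=x_2-y_2\ \text{ is not constant}.
\end{equation}
\end{lemma}

\begin{proof}
The exponential and the gaussian distribution function are Pfaffian on $\R$, so the expansion of the real field by these functions is o-minimal \cite{Wilkie}. In such a structure, an infinite definable subset of $\R$ contains an interval. Moreover, a definable family of nonempty sets indexed by an interval has a selection that is $C^1$ outside a finite set \cite[Chapters~6 and~7]{vdD}.

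Lemma~\ref{lem:system} describes finitely many definable systems, according to the signs $s_j$ and the infinite endpoints. Hence one of them has a solution that is a $C^1$ function of $\e$ on an open interval. Let $t_j=p_1(x_j)>0$ for each finite endpoint. Differentiating \eqref{eq:mass} and using \eqref{eq:ends} gives $s_2t_2-s_1t_1=0$, where the term of an infinite endpoint is absent. Thus both endpoints are finite, $s_1=s_2$, and $t_1=t_2=:t$.

The level sets of $p_0,p_1$ are discrete and $x_1-y_1=\pm2\e$, so $t$ is not constant. Restrict to an interval on which $dt/d\e\ne0$. The derivatives of the densities at the four points are then nonzero, and so these points are analytic functions of $t$.
\end{proof}

\subsection{Linear relations between inverse branches}
We use the following theorem of Ax \cite{Ax}. If $\phi_1,\dots,\phi_N$ are analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants, and $N\ge1$, then the field $\mathbb C(\phi_1,\dots,\phi_N,e^{\phi_1},\dots,e^{\phi_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

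\begin{lemma}\label{lem:ax}
Let $q_1,\dots,q_r$ be finite gaussian mixtures on $\R$. Let $z_1,\dots,z_r$ be real analytic functions on an open interval with $q_j(z_j(t))=t$. If $\sum_jw_jz_j=0$ for nonzero constants $w_j$, then each $z_j$ is an affine function of some $z_l$ with $l\ne j$.
\end{lemma}

\begin{proof}
Write $q_j(z_j)=\sum_ke^{Q_{jk}(z)}$, where $z=(z_1,\dots,z_r)$ and $Q_{jk}(z)=\text{const}-(z_j-\mu_{jk})^2/2\sigma_{jk}^2$. Let $E(t)$ be the vector with entries $E_{jk}(t)=e^{Q_{jk}(z(t))}$. Let $U$, $Z$, and $W\subset U\times Z$ be the complex Zariski closures of the curves $z(t)$, $E(t)$, and $(z(t),E(t))$. They are irreducible, because the analytic functions on an interval form an integral domain. Fix a parameter $t_0$.

\textbf{Step 1: $W=U\times Z$.} Among the functions $Q_{jk}(z(t))$, choose a basis $\{Q_b\}_{b\in B}$ of their $\mathbb Q$-span modulo constants. Let $N\ge1$ be its size. Ax's theorem gives $\dim W\ge N+1$. As $U\times Z$ is irreducible, it suffices to show that $\dim(U\times Z)\le N+1$.

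For each index $i=(j,k)$ there are integers $n\ge1$ and $n_b$, and a constant $c$, with $nQ_i=c+\sum_bn_bQ_b$ along the curve. This polynomial identity holds on all of $U$. Its exponential, $E_i^n=e^c\prod_bE_b^{n_b}$, holds on $Z$ wherever no coordinate vanishes. Consequently, near the point $P=(z(t_0),E(t_0))$ of $U\times Z$, the holomorphic functions $\tau_i=E_ie^{-Q_i(z)}$ satisfy
\[\tau_i^n=\prod_{b\in B}\tau_b^{n_b},\qquad\tau_i(P)=1.\]
Consider the $N+1$ equations $\tau_b=1$ for $b\in B$ and $\sum_kE_{1k}=t_0$. On $U\times Z$ near $P$, they force $\tau_i=1$ for every $i$. The sums $\sum_kE_{jk}$ all coincide on $Z$, so $q_j(z_j)=t_0$ for every $j$. Solutions of this equation are isolated, so $z=z(t_0)$ and $E=E(t_0)$. Thus $P$ is an isolated solution of $N+1$ holomorphic equations on $U\times Z$. Each equation lowers the local dimension by at most one, and hence $\dim(U\times Z)\le N+1$.

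\textbf{Step 2: freezing the exponentials.} Along the curve,
\[
\frac{dz_j}{dt}=\frac1{\nu_j(E)-\lambda_j(E)z_j},\qquad\text{where}\quad\lambda_j(E)=\sum_k\frac{E_{jk}}{\sigma_{jk}^2},\quad\nu_j(E)=\sum_k\frac{\mu_{jk}E_{jk}}{\sigma_{jk}^2}.
\]
Let $\Phi$ be a polynomial that vanishes on $U$. Differentiating $\Phi(z(t))=0$ and clearing denominators gives a polynomial in $(z,E)$ that vanishes on $W$. By Step~1, it vanishes on $U\times\{E(t_0)\}$.

Put $\lambda_j=\lambda_j(E(t_0))>0$ and $\zeta_j=\nu_j(E(t_0))/\lambda_j$, and define
\[
\xi=\sum_j\frac1{\lambda_j(\zeta_j-z_j)}\frac{\partial}{\partial z_j},\qquad\Pi(z)=\prod_j(\zeta_j-z_j).
\]
We have shown that $\Pi\cdot\xi\Phi$ is a polynomial that vanishes on $U$. By induction, every $\xi^m\Phi$ is such a polynomial divided by a power of $\Pi$. Integral curves of $\xi$ are analytic, so those starting in $U\cap\{\Pi\ne0\}$ stay in $U$.

\textbf{Step 3: comparing singularities.} Since $q_j'(z_j(t_0))\ne0$, we have $\Pi(z(t))\ne0$ for $t$ near $t_0$. The integral curve of $\xi$ through $z(t)$ has coordinates
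\[
s\mapsto\zeta_j+(z_j(t)-\zeta_j)\sqrt{1-s/\rho_j(t)},\qquad\rho_j(t)=\tfrac12\lambda_j(z_j(t)-\zeta_j)^2 .
\]
The polynomial $\sum_jw_jz_j$ vanishes on $U$, and hence on this curve. Its Taylor coefficients in $s$ give
\[\sum_jw_j(z_j(t)-\zeta_j)\,\rho_j(t)^{-m}=0\qquad\text{for all }m\ge1.\]
The coefficients $w_j(z_j(t)-\zeta_j)$ are nonzero, and geometric sequences with distinct ratios are linearly independent. So for each $j$ and $t$ there is an $l\ne j$ with $\rho_j(t)=\rho_l(t)$. One index $l$ works for uncountably many $t$, and then for all $t$ by analyticity. Therefore $\sqrt{\lambda_j}(z_j-\zeta_j)=\pm\sqrt{\lambda_l}(z_l-\zeta_l)$ with a fixed sign.
\end{proof}

\subsection{Finitely many exceptional radii---Proof of Theorem~\ref{thm:mixtures}}

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
If $m_0\ne m_1$, then the densities are not mirror images, and $\emptyset,\R$ have different risks. So it suffices to prove the second statement. Suppose that there are infinitely many exceptional radii at which $\emptyset$ and $\R$ are not both optimal. Lemma~\ref{lem:curve} provides four nonconstant functions satisfying \eqref{eq:curve}. Call two of them \emph{related} if one is an affine function of the other. This is an equivalence relation, and by Lemma~\ref{lem:ax} no class is a singleton.

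Assume first that $x_2=\alpha x_1+\beta$. Then $p_1(\alpha x+\beta)=p_1(x)$ on $\R$ by analyticity, and integration gives $|\alpha|=1$. As $x_1\ne x_2$ and $p_1$ is not periodic, $\alpha=-1$. Thus $x_1+x_2$ is constant. Since no class is a singleton, $y_1$ and $y_2$ are related as well, and the same argument shows that $y_1+y_2$ is constant. But then $2(x_1-y_1)=(x_1+x_2)-(y_1+y_2)$ is constant, which contradicts \eqref{eq:curve}.

Hence $x_1$ and $x_2$ are unrelated, so a function that is affine in $x_1$ and also affine in $x_2$ must be constant. If the classes were $\{x_1,y_1\}$ and $\{x_2,y_2\}$, then $x_1-y_1=x_2-y_2$ would be such a function, again contradicting \eqref{eq:curve}. The classes are therefore $\{x_1,y_2\}$ and $\{x_2,y_1\}$, and $x_1+y_2=x_2+y_1$ equals a constant $c$. Now $p_1(x_1)=p_0(y_2)=p_0(c-x_1)$. By analyticity $p_1(x)=p_0(c-x)$ for all $x$, which was excluded.
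\end{proof}

\section{Related works}\label{sec:related}
Explicit adversarial Bayes classifiers are known for gaussians with a common covariance, where a half-space or a constant classifier is optimal \cite{BCM,DHHR,PJ}, and for various distributions on the line \cite{Frank,PJ}. To our knowledge, convexity and uniqueness were not known for general multivariate gaussians with ordered but unequal covariances. For general data in $\R^d$, prior work proves existence and regularity of minimizers \cite{AFM,BGM}, derives necessary conditions and studies their sufficiency for small $\e$ \cite{GM}, and bounds the distance to the Bayes classifier as $\e\to0$ \cite{MMS}.

The existence of one function whose level sets are optimal for all class probabilities is not new. It goes back to the least favorable pairs of Huber and Strassen \cite{HS}, whose theory of capacities was connected to adversarial risk in \cite{PJfaces}. Least favorable pairs are known to behave well under products, and Theorem~\ref{thm:inherit}~c) reflects this. Frank and Niles-Weed \cite{FNW} obtain such a function from a minimizer of the adversarial exponential risk, and \cite{FrankCons} shows that it yields extremal classifiers and a criterion for uniqueness. What Theorem~\ref{thm:formula} adds is a formula for this function in terms of the densities, which is what makes the criterion checkable.

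The behavior of Sinkhorn's algorithm on infeasible problems has been studied for finite matrices \cite{Aas,BV,GR,HHS}. The closest precedent for Theorem~\ref{thm:formula} is the work of Hayashi, Hirai, and Sakabe \cite{HHS}, who use the iterates to find the sets that most violate Hall's condition in a finite bipartite graph. Their bounds depend on the number of vertices, whereas the argument of Section~\ref{sec:formula} applies to arbitrary densities. Entropic transport is used in \cite{GJKW} to compute adversarial risks of empirical measures.

The idea of alternating \ref{F1} and \ref{F2} along Sinkhorn's iteration comes from the proof of Caffarelli's contraction theorem \cite{Caffarelli} by Fathi, Gozlan, and Prod'homme \cite{FGP}. There both measures are compared with a fixed gaussian, while \eqref{eq:onestep} only compares the two densities with each other at distance at most $2\e$. Theorems~\ref{thm:inherit} and~\ref{thm:convex} also have counterparts for the classical perimeter, namely the continuity estimates for total variation denoising \cite{CCN} and the convexity and uniqueness of Cheeger sets \cite{AC,ACC}. Our proofs do not use these results.

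\section{Conclusion}
We expressed the adversarial Bayes classifiers of any absolutely continuous distribution through the growth rate of a simple iteration. This formula reduces questions about shape and uniqueness to calculations with constant shifts, and it settles them for a broad family of gaussian models in every dimension and norm. We also showed that gaussian mixtures on the line with unequal class probabilities have finitely many exceptional radii. We do not know whether this finiteness holds for all gaussian mixtures when $d\ge2$, even for two gaussians with unordered covariances. In addition, each step of \eqref{eq:iteration} involves convolutions in $\R^d$, so Proposition~\ref{prop:rate} does not by itself give a polynomial time algorithm.

\appendix
\section{Deferred quantitative estimates}
\subsection{Proof of Proposition~\ref{prop:rate}}
We may assume that $\delta\le1$. By Theorem~\ref{thm:inherit}, $f_n$ is $L$-Lipschitz. Let $\bx\in\by+K$, and shrink $\by+K$ towards $\bx$ by the factor $1/n$. The result is a subset of $\by+K$ of volume $n^{-d}|K|$ that lies within $4\e/n$ of $\bx$. Hence $Mu_n(\by)\ge n^{-d}e^{-4L\e}u_n(\bx)$, or equivalently
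\[f_n(\bx)\le g_n(\by)+\delta\qquad\text{whenever }\bx-\by\in K.\]
By \eqref{eq:II}, this implies $\int b_n\,d\PP_0\le e^{\delta/2}\int a_n\,d\PP_1$. By \eqref{eq:I} and the Cauchy--Schwarz inequality, $\int a_n\,d\PP_1\le\sqrt{m_0m_1}\le1/2$.

Let $F_t=\{f_n>t\}$ and $\gamma(t)=\PP_0(F_t^{2\e})-\int_{F_t}e^{-f_n}d\PP_1$. Then $\gamma\ge0$ by \eqref{eq:I}. Since $F_t^{2\e}\subset\{g_n+\delta>t\}$,
\[
\frac12\int_\R\gamma(t)e^{t/2}dt\le e^{\delta/2}\int b_n\,d\PP_0-\int a_n\,d\PP_1\le\frac{e^\delta-1}2\le\delta .
\]
Thus $\gamma(t)\le2\sqrt\delta$ for some $t\in[0,\sqrt\delta]$. For this $t$,
\[
R^\e(F_t^\e)\le\PP_1(f_n\le t)+\int_{F_t}e^{-f_n}d\PP_1+\gamma(t)\le\int\min(1,e^{-f_n})\,d\PP_1+t+\gamma(t).
\]
The last integral is at most $R^\e_*$ by \eqref{eq:I}, exactly as in the derivation of \eqref{eq:excess}.\qed

\subsection{Proof of Proposition~\ref{prop:stable}}
The function $m(t)=\PP_1(f>t)\le1$ is log-concave by \ref{F1}, and Theorem~\ref{thm:formula} gives $\Delta=\int_0^\infty e^{-t}m(t)\,dt$. Fix $0<s\le\Delta/2$. Then $m(s)>0$, since otherwise $\Delta\le s$. Define $\lambda\ge0$ by $m(s)=e^{-2s\lambda}m(-s)$. Log-concavity implies $m(t)\le e^{-\lambda(t-s)}$ for $t\ge s$. Hence $\Delta\le s+1/\lambda$, so $\lambda\le2/\Delta$ and
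\[\PP_1(|f|<s)\le m(-s)-m(s)\le2s\lambda\le4s/\Delta .\]
Let $r=\PP_1(A^{-\e}\triangle C)$, which we may assume is positive, and take $s=r\Delta/8\le1/8$. Then $|f|\ge s$ on a part of $A^{-\e}\triangle C$ of $\PP_1$-measure at least $r/2$. On this part, $|1-e^{-f}|\ge1-e^{-s}\ge15s/16$. Now \eqref{eq:excess} gives $R^\e(A)-R^\e_*\ge15\Delta r^2/256\ge\Delta r^2/18$.\qed

\section{Example~\ref{ex:two} details}\label{app:two}
\textbf{The case $\Sigma_1\ne\Sigma_0$, $m_1\ge m_0$.} Choose $\theta$ of dual norm one with $\theta^T\Sigma_1\theta<\theta^T\Sigma_0\theta$. The slab $\{|\theta\cdot\bx|\le r\}$ has risk
\[m_0+\PP_1(|\theta\cdot\bx|>r-\e)-\PP_0(|\theta\cdot\bx|>r+\e).\]
For large $r$ this is less than $m_0$, because $\PP_0$ has the heavier tail. As $m_0\le m_1$, the empty set is never optimal, and Theorem~\ref{thm:convex}~i) applies.

\textbf{The case $m_1<m_0$.} By Theorem~\ref{thm:convex}~ii), at most one radius is exceptional. If $p_1\le p_0$ everywhere, then $\emptyset$ minimizes $R^0$, and Lemma~\ref{lem:once} shows that no radius is exceptional.

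Assume now that $\Sigma_1\prec\Sigma_0$ and that the bounded set $S=\{p_1>p_0\}$ is nonempty. By Theorem~\ref{thm:convex}~i) and Lemma~\ref{lem:rigid}, $\emptyset$ fails to be optimal at radius $\e$ iff some open convex set $C_\e$ satisfies $\PP_1(C_\e)>\PP_0(C_\e^{2\e})$. This condition is open in $\e$, passes to smaller radii, and holds for small $\e$. Such a set $C_\e$ must meet $S$, so
\[m_1\ge\PP_1(C_\e)>\inf_{\bx\in S}\PP_0\big(\ov{B_{2\e}(\bx)}\big).\]
The right side is positive and increases to $m_0$ as $\e\to\infty$. Thus the condition holds exactly on a bounded interval $(0,\e_*)$.

By Blaschke's selection theorem, along a sequence $\e\uparrow\e_*$ the sets $C_\e$ converge locally to a convex set. Its interior $C$ satisfies $\PP_1(C)=\lim\PP_1(C_\e)>0$. Every point of $C^{2\e_*}$ eventually lies in $C_\e^{2\e}$, so Fatou's lemma gives $\PP_0(C^{2\e_*})\le\PP_1(C)$. Hence $C^{\e_*}$ and $\emptyset$ are both optimal at radius $\e_*$, which is exceptional by Theorem~\ref{thm:frank}. Theorem~\ref{thm:convex}~iii) shows that there are exactly two equivalence classes.

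\textbf{The case $\Sigma_1=\Sigma_0$.} Example~\ref{ex:separated} covers $2\e<\|\mu_1-\mu_0\|$. Otherwise $A^\e$ contains the translate of $A^{-\e}$ by $\mu_0-\mu_1$, so $\PP_1(A^{-\e})/m_1\le\PP_0(A^\e)/m_0$. After exchanging the labels if necessary, $m_1\le m_0$, and
\[R^\e(A)\ge m_1+(1-m_1/m_0)\,\PP_0(A^\e).\]
If $m_1<m_0$, then only $\emptyset$ is optimal. If $m_1=m_0$, then $\emptyset$ and $\R^d$ are both optimal, and they are not equivalent.

\end{document}
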